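# Dimension-Halving Sketching for Deep ReLU Nets: Polylogarithmically Many Active Components Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Component-based sketching replaces the training of a deep ReLU net by linear least squares over fixed components, each reading one projection of the input. To approximate an $s$-smooth function of $d$ variables within $n^{-s}$, it uses about $n^{d-1}$ directions, and every input activates a component in each direction. Known lower bounds for ridge functions suggest that components reading two projections could only reduce this count to $n^{d-2}$. We show that it can be reduced to a power of $\log n$. We construct a fixed family of products of two ridge hat functions whose span attains the rate $n^{-s}$ in the uniform norm, although only $O(\log^{\lceil\log_2d\rceil-1}n)$ members are nonzero at any input. For $d=3,4$ this is $O(\log n)$. The family has quasi-polynomial size, and a version of polynomial size has $O(n^\varepsilon)$ active members. The construction also gives a truncated least squares estimator that keeps the almost optimal learning rate with $O(\log^{\lceil\log_2d\rceil}n)$ directions. We prove that order $\log n$ directions are necessary. The number of directions is therefore sharp in the plane, where minimal energy directions require order $n$.

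## I. Introduction

Sketching fixes the hidden layers of a network before any data are seen and fits only the output layer. Wang, Lin, Meng and Cao [1] developed this idea for deep ReLU nets. They assemble univariate nets from locality- and product-components, evaluate them along $N\sim n^{d-1}$ minimal energy directions, and truncate the least squares fit. For smoothness $s>(d-1)/2$, they obtain the approximation rate $n^{-s}$ and the learning rate $|D|^{-2s/(2s+d)}\log|D|$ from a sample $D$. These rates are essentially optimal. What may be improved is the number of directions and the number of components that respond to an input.

Three lines of work bear on these costs. From the constructive perspective, the count $n^{d-1}$ comes from Petrushev's dimension leverage theorem [2], and it persists in random sketching [3] and in recent results for quasi-uniform directions [4]. From the lower bound perspective, Maiorov [5] proved that sums of $N$ arbitrary ridge functions cannot beat the rate $N^{-s/(d-1)}$. For integer $s$, Geuchen, Salanevich, Schavemaker and Voigtlaender [6] obtained the sharp rate $N^{-s/(d-q)}$ when each summand reads $q$ projections, with a lower bound valid even in $L^1$. From the learning perspective, [7], [8] bound the complexity of networks in which few units are active per input, but do not provide such networks for general smooth targets.

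### A. Tension between dimension leverage and locality

A cubic partition [9], [10] is local: each input meets a bounded number of basis functions. However, each basis function reads all $d$ coordinates. The cone-type partition of [1] reads one projection per component, but every input activates at least $N\sim n^{d-1}$ components.

The natural compromise is to let a product-component multiply locality-components from $q<d$ directions. By [6], accuracy $n^{-s}$ then requires at least order $n^{d-q}$ different tuples of directions. Moreover, each component is constant along flats of dimension $d-q$, so it cannot be confined to a small interior cell. Locality thus appears to demand $q=d$. We show that $q=2$ already gives locality up to logarithmic factors.

### B. Motivations and road-map

The construction rests on three observations.

- **Total count versus active count.** The bound in [6] counts all summands. It leaves open that a few act everywhere while the others act on tiny, almost disjoint sets.
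- **Small in norm versus small in probability.** A nonnegative function can have mean one and still be negligible outside an exponentially small set. Such a remainder is large in $L^1$, yet it rarely needs to be active.
- **Spread directions versus clustered directions.** For large $Q$, the vector $v+u/Q$ determines $v$ approximately and $u+Qv$ exactly. Nearly parallel projections can therefore carry information that a single projection appears to discard.

These observations lead to three steps.

**Step 1. Concentration.** We build a univariate component with mean one that is negligible with overwhelming probability.

**Step 2. Dimension halving.** We approximate a plane wave by logarithmically many functions of half as many variables, plus the product of that wave with a concentration-component. We then iterate.

**Step 3. Sketching.** We expand all terms in locality-components and use random phases to keep the remainders apart.

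The concentration-component is a Riesz product [11]. The repeated slight tilting of directions is in the spirit of the Venetian blind constructions of geometric measure theory [12], and allowing large errors with small probability recalls probabilistic polynomials [13]. A related logarithmic phenomenon occurs in the reconstruction of finite point sets from projections [14]. Our lower bounds adapt two classical annihilators of ridge functions, mixed differences [15] and alternating sums over regular polygons [16]. Unlike Kolmogorov-type networks [17], our approximants use no outer function other than, in Theorems 2 and 4, the truncation already present in [1].

### C. Main contributions

- **Locality.** Products of two locality-components attain the rate $n^{-s}$ uniformly with polylogarithmically many active components at *every* input (Theorem 1). The lower bound of [6] therefore fails, for every $2\le q<d$, when active summands are counted in place of all summands.
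- **Directions.** A truncated linear least squares estimator attains the learning rate of [1] with polylogarithmically many directions (Theorem 4). For Hölder targets it needs no assumption on the input distribution.
- **Limits.** Truncated sums need order $\log n$ summands, and this is sharp whenever $d\le2q$ (Theorem 2). In the plane, minimal energy directions are exponentially worse than the best directions (Theorem 3).

The price is a larger network with rapidly oscillating components. The results delimit the theory, and we make no claim about numerical performance.

Section II introduces the components, and Section III builds the sketches. Section IV states the theorems, which are proved in Section V.

## II. Construction of Deep Net Components

### A. Setting

Let $d\ge2$, $s>0$ and $M\ge1$. Let $\mathbb B\subset\mathbb R^d$ be the ball of radius $1/2$ centered at the origin, with Lebesgue norms $\|\cdot\|_p$. Write $\sigma(t)=\max\{t,0\}$ and $\pi_Mt=\operatorname{sign}(t)\min\{|t|,M\}$. Unless stated otherwise, constants $c,C,C_0,\dots$ are positive and depend only on $d,s,M$.

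Let $\Theta_\infty$ be the unit ball of the Hölder space $C^s(\mathbb B)$. Let $\Theta_2$ consist of the functions in the unit ball of $W^s(L^2(\mathbb B))$ that are bounded by $1$. In the notation of [1], $s=r+(d-1)/2$.

Put $I_n=\{-n,\dots,n\}^d$. By extension, periodization and Jackson's theorem [18], each $f\in\Theta_p$, $p\in\{2,\infty\}$, admits a real trigonometric polynomial
$$
t_f(x)=\sum_{\omega\in I_n}a_\omega e^{i\omega\cdot x},\qquad \|f-t_f\|_p\le Cn^{-s},\qquad |a_\omega|\le C. \tag{1}
$$

A *wave* is a function $w\mapsto ae^{i\omega\cdot w}$ with $a\in\mathbb C$, $|a|\le1$, and real frequency $\omega$. All Lipschitz constants refer to the norm $|\cdot|_1$. A sum of $J$ waves with $|\omega|_\infty\le\Omega$ is bounded by $J$ and is $J\Omega$-Lipschitz.

For $1\le q<d$, define
$$
\mathcal R_{N,q}=\Big\{\sum_{\ell=1}^Ng_\ell(W_\ell x):\ W_\ell\in\mathbb R^{q\times d},\ g_\ell:\mathbb R^q\to\mathbb R\text{ Borel}\Big\}.
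$$
The hypothesis space of [1] lies in $\mathcal R_{N,1}$, and its estimator lies in $\pi_M\mathcal R_{N,1}$.

### B. Locality- and product-components

Our locality-component is the hat function $T(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)$.

**Definition 1.** A *$q$-direction component* is a product of at most $q$ functions $T(\xi\cdot x-\tau)$ with $\xi\in\mathbb R^d$ and $\tau\in\mathbb R$. The *activity* of a finite family $\mathcal B$ of components is
$$
\operatorname{act}(\mathcal B)=\max_{x\in\mathbb B}\#\{\psi\in\mathcal B:\psi(x)\ne0\}.
$$

The activity bounds the number of nonzero entries in each row of the design matrix of $\mathcal B$.

For an $H$-Lipschitz function $g$ on $\mathbb R^q$ and $h>0$, put
$$
\mathcal I_hg(w)=\sum_{k\in\mathbb Z^q}g(hk)\prod_{j=1}^qT(w_j/h-k_j). \tag{2}
$$
The products form a nonnegative partition of unity. At most $2^q$ of them are nonzero at $w$, and these satisfy $|w-hk|_\infty<h$. Hence $|\mathcal I_hg-g|\le qHh$.

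Two known facts turn our components into ReLU nets.

- **(F1)** A net of depth and size $O(\log(1/\varepsilon))$ multiplies two numbers from a fixed bounded interval within $\varepsilon$, and returns zero whenever a factor is zero [9, Proposition 3].
- **(F2)** For $\lambda\ge0$, a net of bounded width and depth $O(\log^2(1/\varepsilon)+\log(2+\lambda))$ approximates $\cos(\lambda t-\tau)$, $|\tau|\le\pi$, within $\varepsilon$ on a fixed interval [19, Theorem III.8 and Corollary III.9].

### C. Concentration-components

For $P\in\mathbb N$, consider the Fejér kernel
$$
\Phi(t)=\frac1{P+1}\Big|\sum_{k=0}^Pe^{ikt}\Big|^2=\sum_{|k|\le P}\phi_ke^{ikt},\qquad \phi_k=1-\frac{|k|}{P+1}.
$$
Given $Q\ge2$ and independent phases $\varphi_1,\varphi_2,\dots$, uniform on $[0,2\pi]$, define
$$
R_0=1,\qquad R_K(t)=\prod_{j=1}^K\Phi(Q^jt+\varphi_j). \tag{3}
$$
Each $R_K(t)$ is nonnegative and has expectation one. Nevertheless, it is typically exponentially small.

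**Proposition 1.** *There is an absolute constant $b\in\mathbb N$ such that, for all $P,K,Q$ and $t$,*
$$
\mathbf E\sqrt{R_K(t)}\le(2P+1)^{-2K/b}.
$$

## III. Dimension-Halving Sketching for Deep ReLU Nets

### A. Construction of the sketching basis via dimension halving

Split a vector of even dimension into halves $(u,v)$. For $1\le j\le K$ and $1\le|k|\le P$, put
$$
L_{j,k}(u,v)=v+\frac{u}{kQ^j}. \tag{4}
$$
These maps halve the dimension and do not increase $|\cdot|_1$. The same maps serve all frequencies at once.

**Proposition 2.** *Let $|\alpha|_\infty,|\beta|_\infty\le\Omega$ and*
$$
g_{j,k}(w)=-\phi_ke^{ik\varphi_j}\,e^{i(kQ^j\alpha+\beta)\cdot w}\,R_{j-1}(\alpha\cdot w).
$$
*For all values of the phases,*
$$
\Big|e^{i(\alpha\cdot u+\beta\cdot v)}\big(1-R_K(\alpha\cdot v)\big)-\sum_{j,k}g_{j,k}\big(L_{j,k}(u,v)\big)\Big|\le\frac{3P(2P+1)^K\Omega|u|_1}{Q}. \tag{5}
$$
*Together, the functions $g_{j,k}$ expand into fewer than $(2P+1)^K$ waves. Their frequencies do not depend on the phases and have sup norm at most $3PQ^K\Omega$.*

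The remainder $e^{i(\alpha\cdot u+\beta\cdot v)}R_K(\alpha\cdot v)$ reads only two projections, whatever the dimension. This is why two directions per component suffice.

We now iterate. Fix $1\le q<d$ and set
$$
\kappa=\lceil\log_2(d/q)\rceil.
$$
Choose an integer $C_0$ such that $n^{C_0/2}\ge d(2n+1)^dn^{4s+2d}$ for all $n\ge2$. For integers $n\ge2$ and $1\le m\le\lceil\log_2n\rceil$, put
$$
P=\lceil n^{C_0/m}\rceil,\qquad Z=(2P+1)^m.
$$
Then $n^{C_0}\le Z\le5^mn^{C_0}\le n^C$, and
$$
\kappa|I_n|/Z\le Z^{-1/2}\le n^{-4s-2d}. \tag{6}
$$
Starting from $Z_0=\Omega_0=Z$, define for $l=1,\dots,\kappa$
$$
K_l=b(b+1)^{l-1}m,\qquad Z_l=Z_{l-1}^{\,b+1},\qquad Q_l=3PdZ_l\Omega_{l-1},\qquad \Omega_l=3PQ_l^{K_l}\Omega_{l-1}. \tag{7}
$$
Finally, set $H=Z_\kappa\Omega_\kappa$.

For each $\omega\in I_n$, pad $x$ and $\omega$ with zeros to dimension $q2^\kappa$, and start with the single wave $e^{i\omega\cdot x}$. At stage $l$, process each current wave as follows.

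1. Apply Proposition 2 with $K=K_l$, $Q=Q_l$ and fresh independent phases, multiplying through by the amplitude of the wave.
2. Set the remainder aside, and replace its factor $R_{K_l}$ by $\sigma(R_{K_l}-1/Z_{l-1})$.
3. Pass the waves that make up the $g_{j,k}$ to the next stage, without merging equal frequencies.

Let $W_1,\dots,W_N\in\mathbb R^{q\times d}$ be the compositions of $\kappa$ maps (4), one from each stage. They depend on neither $\omega$ nor the phases. The waves left after the last stage sum to a function
$$
G_\omega(x)=\sum_{\ell=1}^Ng_{\omega,\ell}(W_\ell x).
$$
The remainders, indexed by $\nu\in V_\omega$, have the form $\psi_\nu(\zeta_\nu\cdot x,\eta_\nu\cdot x)$, where
$$
\psi_\nu(t,t')=c_\nu e^{it}\,\sigma\big(R^\nu(t')-\theta_\nu\big),\qquad |c_\nu|\le1.
$$
Here $R^\nu$ is a concentration-component, and $\theta_\nu=1/Z_{l-1}$ for a remainder of stage $l$. The vectors $\zeta_\nu,\eta_\nu$ are deterministic. The functions $R^\nu$ are independent as $\nu$ ranges over the disjoint union $V=\bigsqcup_\omega V_\omega$.

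**Proposition 3.** *For every $\omega\in I_n$, every $x\in\mathbb B$ and all values of the phases,*
$$
\Big|e^{i\omega\cdot x}-G_\omega(x)-\sum_{\nu\in V_\omega}\psi_\nu(\zeta_\nu\cdot x,\eta_\nu\cdot x)\Big|\le\frac{2\kappa}Z. \tag{8}
$$
*For every such $\omega$ and $x$,*
$$
\sum_{\nu\in V_\omega}\mathbf P\{R^\nu(\eta_\nu\cdot x)>\theta_\nu/2\}\le\frac\kappa Z. \tag{9}
$$
*Moreover:*

1. *$N\le C(Pm)^\kappa$, $N\le H$, $|V_\omega|\le\kappa H$ and $Z^2\le H\le Z^{Cm^\kappa}$.*
2. *The functions $g_{\omega,1},\dots,g_{\omega,N}$ comprise at most $Z_\kappa$ waves, with frequencies of sup norm at most $\Omega_\kappa$.*
3. *The functions $g_{\omega,\ell}$, $R^\nu$ and $\psi_\nu$ are bounded by $H$ and are $H$-Lipschitz. Also $|\zeta_\nu|_\infty,|\eta_\nu|_\infty\le H$ and $\theta_\nu\ge1/H$.*

### B. Dimension-halving sketching

The decomposition (8) gives two sketches.

**The local sketch ($q\ge2$)** keeps the remainders. Let $h=H^{-3}$. The family $\mathcal B$ consists of those of the following $q$-direction components that do not vanish identically on $\mathbb B$:

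- (a) $\prod_{j=1}^qT\big((W_\ell x)_j/h-k_j\big)$, for $\ell\le N$ and $k\in\mathbb Z^q$;
- (b) $T(\zeta_\nu\cdot x/h-k)\,T(\eta_\nu\cdot x/h-k')$, for $\nu\in V$ and $k,k'\in\mathbb Z$ with $R^\nu(hk')>\theta_\nu$.

Since $\psi_\nu$ vanishes at the nodes omitted in (b), the complex span of $\mathcal B$ contains the restriction to $\mathbb B$ of
$$
F_\omega(x)=\sum_\ell\mathcal I_hg_{\omega,\ell}(W_\ell x)+\sum_{\nu\in V_\omega}\mathcal I_h\psi_\nu(\zeta_\nu\cdot x,\eta_\nu\cdot x). \tag{10}
$$

**The ridge sketch ($q=1$)** discards the remainders. Here $F_\omega$ is obtained from $G_\omega$ by replacing the real and imaginary parts of each wave with nets from (F2) of accuracy $1/(ZZ_\kappa)$. Thus $\|F_\omega-G_\omega\|_\infty\le2/Z$. For $m=\lceil\log_2n\rceil$, the real and imaginary parts of $F_\omega$ are ReLU nets in $\mathcal R_{N,1}$ of size $n^{O(1)}$ and depth $O(\log^{\kappa+1}n)$. In the plane, the directions are simply $(1/(kQ_1^j),1)$.

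**Algorithm 1 (dimension-halving sketching).** The input is a sample $D=\{(x_j,y_j)\}\subset\mathbb B\times[-M,M]$ with $|D|\ge2$.

1. Set $n=\lceil|D|^{1/(2s+d)}\rceil$ and $m=\lceil\log_2n\rceil$.
2. Build $F_\omega$ for $\omega\in I_n$. If $q=1$, draw the phases independently of $D$. If $q\ge2$, fix them as in Theorem 1 below.
3. Compute the least squares fit $f_D^*$ from $\mathcal H=\operatorname{span}\{\operatorname{Re}F_\omega,\operatorname{Im}F_\omega:\omega\in I_n\}$, taking the coefficient vector of minimal norm in case of ties.
4. Output $f_D=\pi_Mf_D^*$.

The space $\mathcal H$ has dimension $O(n^d)$, as in [1].

## IV. Theoretical Behaviors

### A. Expressivity and locality of the sketching basis

Our main result holds at every input and involves no truncation.

**Theorem 1.** *Let $2\le q<d$, $\kappa=\lceil\log_2(d/q)\rceil$, $n\ge2$ and $1\le m\le\lceil\log_2n\rceil$. For a suitable choice of phases, the family $\mathcal B$ of $q$-direction components satisfies*
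$$
\sup_{f\in\Theta_p}\ \inf_{F\in\operatorname{span}\mathcal B}\|f-F\|_p\le Cn^{-s}\qquad(p=2,\infty), \tag{11}
$$
$$
\operatorname{act}(\mathcal B)\le C\big(mn^{C_0/m}\big)^\kappa,\qquad |\mathcal B|\le n^{Cm^\kappa}. \tag{12}
$$
*The components of type (b) vanish outside a set of measure at most $Cn^{-2s}$. All assertions remain true when the products are computed by suitable ReLU nets of depth $O(m^\kappa\log n)$.*

Taking $m=\lceil\log_2n\rceil$ gives activity $O(\log^\kappa n)$ and quasi-polynomial size. Taking $m$ to be a large constant gives polynomial size and activity $O(n^\varepsilon)$, for any prescribed $\varepsilon>0$. Table I compares the schemes.

**Table I. Active components per input at accuracy $n^{-s}$.**

| Scheme | Projections per component | Active components |
|---|---|---|
| Cone-type partition [1] | $1$ | order $n^{d-1}$ |
| Full grids on pairs of directions, by [6] | $2$ | at least order $n^{d-2}$ |
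| Theorem 1, $d=3,4$ | $2$ | $O(\log n)$ |
| Theorem 1, any $d\ge3$ | $2$ | $O(\log^{\lceil\log_2d\rceil-1}n)$ |
| Cubic partition [9], [10] | $d$ | $O(1)$ |

### B. Number of directions under truncation

Without truncation, the remainders cannot be dropped, by [5], [6]. With truncation they can, and the next theorem shows how far this goes.

**Theorem 2.** *Let $1\le q<d$, $\kappa=\lceil\log_2(d/q)\rceil$, $p\in\{2,\infty\}$ and $N\ge1$. Then*
$$
c\,2^{-N}N^{-2s-d}\le\sup_{f\in\Theta_p}\ \inf_{G\in\mathcal R_{N,q}}\|f-\pi_MG\|_2\le C\exp(-cN^{1/\kappa}). \tag{13}
$$
*The upper bound is attained with matrices independent of $f$. The lower bound also holds with $\min\{|f-G|,1/2\}$ in place of $f-\pi_MG$.*

For $d\le2q$, accuracy $n^{-s}$ thus requires exactly order $\log n$ summands. The last assertion also shows that, in this range, the $O(\log n)$ full grids in Theorem 1 cannot be replaced by $o(\log n)$ grids if all other components are confined to a set of measure $n^{-c}$.

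The gain depends on clustering the directions. On the circle, minimal $\mu$-energy points are equally spaced for every $\mu\ge0$ [20, Section 2.3], and truncation does not improve their rate.

**Theorem 3.** *Let $d=2$, $s\ge1/2$, and let $\xi_1,\dots,\xi_N$ be equally spaced on the unit circle. There is $f\in\Theta_2\cap\Theta_\infty$ such that, for all Borel functions $g_1,\dots,g_N$,*
$$
\Big\|f-\pi_M\sum_{\ell=1}^Ng_\ell(\xi_\ell\cdot x)\Big\|_2\ge cN^{-s}.
$$

The condition on $s$ covers the whole range of [1] in the plane. There, minimal energy directions need $N\gtrsim n$ whatever univariate nets are used, whereas the optimal count is $N\asymp\log n$.

### C. Generalization error of the sketching algorithm

Let $D$ be drawn i.i.d. from a distribution $\rho$ on $\mathbb B\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_X)$.

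**Theorem 4.** *Suppose that one of the following holds:*

1. *$f_\rho\in\Theta_\infty$ and $\rho_X$ is arbitrary;*
2. *$f_\rho\in\Theta_2$ and $\|g\|_\rho\le\Delta\|g\|_2$ for all $g$.*

*Then, for every $1\le q<d$, Algorithm 1 satisfies*
$$
\mathbf E\|f_D-f_\rho\|_\rho^2\le C|D|^{-\frac{2s}{2s+d}}\log|D|,
$$
*where $C$ also depends on $\Delta$ in the second case. For $q=1$, the expectation includes the phases, and the estimator uses $O(\log^{\lceil\log_2d\rceil}|D|)$ directions. For $q\ge2$, each prediction involves $O(\log^{\lceil\log_2(d/q)\rceil}|D|)$ nonzero components.*

This is the rate of [1, Theorem 2], which uses order $|D|^{(d-1)/(2s+d)}$ directions. By Theorem 2, any estimator with values in $\pi_M\mathcal R_{N,1}$ needs $N\gtrsim\log|D|$ to attain this rate under the uniform input distribution, even if its directions are trained.

Three questions remain open. We prove no lower bound on the activity of unrestricted families of two-direction components. The bounds in (13) do not match for $d>2q$. Finally, Theorem 3 is limited to the plane.

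## V. Proofs

**Proof of Proposition 1.** For fixed $t$, the factors in (3) are independent. Hence $\mathbf E\sqrt{R_K(t)}=\varrho_P^K$, where
$$
\varrho_P=\frac1{2\pi}\int_{-\pi}^\pi\sqrt{\Phi(t)}\,dt.
$$
The kernel has mean one and is not constant, so $\varrho_P<1$ by the Cauchy–Schwarz inequality. For $|t|\le\pi$ we also have $\sqrt{\Phi(t)}\le(P+1)^{-1/2}\min\{P+1,\pi/|t|\}$, which gives
$$
\varrho_P\le\frac{1+\ln(P+1)}{\sqrt{P+1}}.
$$
The positive numbers $-\ln\varrho_P/\ln(2P+1)$ therefore have lower limit at least $1/2$. Their infimum is positive, and it exceeds $2/b$ for some integer $b$. ∎

**Proof of Proposition 2.** Since $\phi_0=1$, telescoping gives
$$
1-R_K(t)=-\sum_{j=1}^KR_{j-1}(t)\sum_{1\le|k|\le P}\phi_ke^{ik\varphi_j}e^{ikQ^jt}.
$$
Put $t=\alpha\cdot v$, multiply by $e^{i(\alpha\cdot u+\beta\cdot v)}$, and write $S_j(v)=e^{i\beta\cdot v}R_{j-1}(\alpha\cdot v)$. For $w=L_{j,k}(u,v)$ we have the exact identity
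$$
\alpha\cdot u+kQ^j\alpha\cdot v=kQ^j\alpha\cdot w.
$$
The $(j,k)$ term is therefore $-\phi_ke^{ik\varphi_j}e^{ikQ^j\alpha\cdot w}S_j(v)$. Replacing $S_j(v)$ by $S_j(w)$ turns it into $g_{j,k}(w)$.

The function $S_j$ is a sum of $(2P+1)^{j-1}$ waves with frequencies
$$
\beta+\Big(\sum_{1\le l<j}k_lQ^l\Big)\alpha,\qquad |k_l|\le P.
$$
As $Q\ge2$, these have sup norm at most $3PQ^{j-1}\Omega$. Since $|w-v|_1\le|u|_1/Q^j$, the replacement costs at most $3P(2P+1)^{j-1}\Omega|u|_1/Q$. Summing over $j$ and $k$, and using
$$
\sum_{j=1}^K2P(2P+1)^{j-1}=(2P+1)^K-1,
$$
proves both (5) and the count of waves. The frequencies of $g_{j,k}$ are those of $S_j$ shifted by $kQ^j\alpha$. They are deterministic and bounded by $3PQ^K\Omega$. ∎

**Proof of Proposition 3.** By (7),
$$
(2P+1)^{K_l}=Z_{l-1}^{\,b}=Z_l/Z_{l-1}.
$$
Induction with Proposition 2 shows that at most $Z_l/Z$ waves leave stage $l$, with frequencies bounded by $\Omega_l$. Every vector obtained from $x\in\mathbb B$ by the maps (4) has $|\cdot|_1$-norm at most $|x|_1\le d$.

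The errors (5) at stage $l$ therefore add up to at most
$$
\frac{Z_{l-1}}Z\cdot\frac{3P(Z_l/Z_{l-1})\Omega_{l-1}d}{Q_l}=\frac1Z.
$$
For $R,\theta\ge0$ we have $|R-\sigma(R-\theta)|\le\theta$. Thresholding at stage $l$ thus adds at most $(Z_{l-1}/Z)/Z_{l-1}=1/Z$. Summing over the stages gives (8).

For a remainder of stage $l$, Proposition 1 gives $\mathbf E\sqrt{R^\nu(\eta_\nu\cdot x)}\le Z_{l-1}^{-2}$. By Markov's inequality and $Z_{l-1}\ge3$,
$$
\mathbf P\{R^\nu(\eta_\nu\cdot x)>\theta_\nu/2\}\le\sqrt{2Z_{l-1}}\,Z_{l-1}^{-2}\le1/Z_{l-1}.
$$
There are at most $Z_{l-1}/Z$ such remainders, which proves (9) and the bound on $|V_\omega|$.

Next, $N=\prod_l2PK_l\le C(Pm)^\kappa$. Since $2PK_l\le(2P+1)^{K_l}$, we also have $N\le Z_\kappa\le H$. From (7) and $P\le Z$,
$$
\ln\Omega_l\le Cm(\ln Z+\ln\Omega_{l-1}).
$$
Hence $\ln\Omega_l\le Cm^l\ln Z$, and $Z^2\le H\le Z^{Cm^\kappa}$.

Each $g_{\omega,\ell}$ and each $R^\nu$ is a sum of at most $Z_\kappa$ waves with frequencies bounded by $\Omega_\kappa$. They are therefore bounded by $H$ and $H$-Lipschitz, and the same follows for $\psi_\nu$. Finally, at stage $l$ we have $\zeta_\nu\cdot x=\alpha\cdot u+\beta\cdot v$ and $\eta_\nu\cdot x=\alpha\cdot v$, where $|(u,v)|_1\le|x|_1$. Thus $|\zeta_\nu|_\infty,|\eta_\nu|_\infty\le\Omega_{l-1}\le H$. The bound $\theta_\nu\ge1/H$ is immediate. ∎

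In the remaining proofs we use the random exceptional set
$$
U=\{x\in\mathbb B:\ R^\nu(\eta_\nu\cdot x)>\theta_\nu/2\text{ for some }\nu\in V\}.
$$
All remainders vanish outside $U$. By (6), (9) and Fubini's theorem, every probability measure $\lambda$ on $\mathbb B$ satisfies
$$
\mathbf E\lambda(U)\le Z^{-1/2}\le n^{-4s-2d}. \tag{14}
$$

**Proof of Theorem 1.**

*Approximation.* The interpolation errors in (10) total at most
$$
(qN+2|V_\omega|)Hh\le(q+2\kappa)/H.
$$
Together with (8), this gives, for all values of the phases,
$$
\|e^{i\omega\cdot x}-F_\omega\|_\infty\le C/Z. \tag{15}
$$
By (1) and (6), the function $\operatorname{Re}\sum_\omega a_\omega F_\omega\in\operatorname{span}\mathcal B$ is within $C|I_n|/Z\le Cn^{-s}$ of $t_f$ everywhere on $\mathbb B$. This proves (11).

*Size.* On $\mathbb B$ we have $|W_\ell x|_1\le d$ and $|\zeta_\nu\cdot x|,|\eta_\nu\cdot x|\le dH$. Also $|V|\le\kappa|I_n|H\le H^2$. Hence
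$$
|\mathcal B|\le CNh^{-q}+C|V|(H/h)^2\le n^{Cm^\kappa}.
$$

*Activity.* At any input, at most $2^qN\le C(Pm)^\kappa$ components of type (a) are nonzero.

Each $\nu$ contributes at most four nonzero components of type (b). If it contributes one at $x$, then $\eta_\nu\cdot x$ is within $h$ of a node where $R^\nu>\theta_\nu$. Since $Hh=H^{-2}\le\theta_\nu/4$, it follows that
$$
R^\nu(\eta_\nu\cdot x)>3\theta_\nu/4. \tag{16}
$$
In particular, the components of type (b) vanish outside $U$.

Choose an $H^{-4}$-net $\mathcal X$ of $\mathbb B$ in $|\cdot|_1$ with
$$
|\mathcal X|\le CH^{4d}\le Z^{C_1m^\kappa}.
$$
The function $x\mapsto R^\nu(\eta_\nu\cdot x)$ is $H^2$-Lipschitz. If $x'\in\mathcal X$ is nearest to $x$, then every $\nu$ satisfying (16) also satisfies
$$
R^\nu(\eta_\nu\cdot x')>\theta_\nu/2. \tag{17}
$$

For fixed $x'$, the events (17) are independent over $\nu\in V$. By (6) and (9), their probabilities sum to at most $Z^{-1/2}$. A union bound over $k$-element subsets of $V$ shows that at least $k$ of them occur with probability at most $Z^{-k/2}$.

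Take $k=\lceil2C_1m^\kappa\rceil+2$. With probability at least $1-1/Z\ge2/3$, fewer than $k$ of the events occur at every point of $\mathcal X$. In that case
$$
\operatorname{act}(\mathcal B)\le2^qN+4k\le C(Pm)^\kappa\le C\big(mn^{C_0/m}\big)^\kappa.
$$
By (14) and Markov's inequality, $U$ has measure at most $Cn^{-2s}$ with probability at least $1/2$. Some choice of phases has both properties.

*Realization by ReLU nets.* The coefficients in (10) are bounded by $H$. Compute each product by iterating (F1), with total accuracy $1/(ZH|\mathcal B|)$. This changes $F_\omega$ by at most $1/Z$, so (15) persists. No support is enlarged, and the depth is $O(m^\kappa\log n)$. ∎

**Proof of Theorem 2.**

*Upper bound.* Take $m=\lceil\log_2n\rceil$. Then $P\le2^{C_0}$, so the construction uses at most $C\log^\kappa n$ matrices. By (14), we may fix phases for which $U$ has measure at most $Cn^{-2s}$.

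Put $G=\operatorname{Re}\sum_\omega a_\omega G_\omega$. Outside $U$, (6) and (8) give $|t_f-G|\le Cn^{-s}$. Everywhere, $|f-\pi_MG|\le\min\{|f-G|,2M\}$. Hence $\|f-\pi_MG\|_2\le Cn^{-s}$. For large $N$, choose $n=\lfloor\exp(cN^{1/\kappa})\rfloor$ with $c$ small. Bounded values of $N$ are covered by enlarging $C$.

*Lower bound.* For a uniformly random unit vector $e$ and a fixed unit vector $v$, we have $\mathbf P\{|e\cdot v|<t\}\le Ct$. So there is $c_1\in(0,1]$ such that any $N$ unit vectors $v_\ell$ admit a unit vector $e$ with $|e\cdot v_\ell|\ge c_1/N$ for all $\ell$.

Let $\delta=c_1/(10N^2)$, and let $\chi\ne0$ be a fixed smooth function supported in the unit ball. For small $c$, the function
$$
f(x)=c\,\delta^s\chi(x/\delta)
$$
belongs to $\Theta_2\cap\Theta_\infty$ and is bounded by $1/2$. Its $L^2$ norm is a constant multiple of $N^{-2s-d}$.

Let $G=\sum_\ell g_\ell(W_\ell x)\in\mathcal R_{N,q}$. Choose unit vectors $v_\ell\in\ker W_\ell$, then $e$ as above, and change signs so that $e\cdot v_\ell\ge c_1/N$. For $S\subset\{1,\dots,N\}$, put
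$$
z_S=\frac1{4N}\sum_{\ell\in S}v_\ell.
$$
The $\ell$-th summand of $G$ is invariant under translation along $v_\ell$, so
$$
\sum_S(-1)^{|S|}G(x+z_S)=0.
$$
For nonempty $S$ we have $2\delta<e\cdot z_S\le|z_S|\le1/4$. If $|x|\le\delta$, the point $x+z_S$ thus lies in $\mathbb B$ and outside the support of $f$. Consequently,
$$
f(x)=\sum_S(-1)^{|S|}(f-G)(x+z_S),\qquad |x|\le\delta.
$$

Write $E=\min\{|f-G|,1/2\}$. Then $|f(x)|\le\sum_SE(x+z_S)$ for $|x|\le\delta$. Indeed, either some term equals $1/2\ge|f(x)|$, or the triangle inequality applies directly. Minkowski's inequality now gives $\|f\|_2\le2^N\|E\|_2$. Finally, $M\ge1$ and $|f|\le1/2$ imply
$$
E\le|f-\pi_MG|. \tag{18}
$$
This proves both forms of the lower bound. ∎

**Proof of Theorem 3.** Choose the polar angle $\vartheta$ so that $\xi_\ell$ has angle $2\pi\ell/N$. Let $\chi\ne0$ be a fixed smooth function supported in $(1/4,1/2)$, and put
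$$
f(x)=cN^{-s}\chi(|x|)\sin N\vartheta.
$$
Its derivatives of order $j$ are $O(cN^{j-s})$. By interpolation, $f\in\Theta_2\cap\Theta_\infty$ for small $c$. Since $s\ge1/2$, we may also arrange that $2Nf^2\le1/4$. The norm $\|f\|_2$ is a constant multiple of $N^{-s}$.

Let $\Gamma$ be the group of the $2N$ isometries $\vartheta\mapsto\pm\vartheta+2\pi j/N$. Then $f(\gamma x)=\det(\gamma)f(x)$ for $\gamma\in\Gamma$. The reflection $\tau_\ell$ fixing $\xi_\ell$ belongs to $\Gamma$. Pairing $\gamma$ with $\tau_\ell\gamma$ shows that
$$
\sum_{\gamma\in\Gamma}\det(\gamma)\,g_\ell(\xi_\ell\cdot\gamma x)=0.
$$
With $G(x)=\sum_\ell g_\ell(\xi_\ell\cdot x)$, it follows that
$$
2Nf(x)=\sum_{\gamma\in\Gamma}\det(\gamma)\,(f-G)(\gamma x).
$$
Let $E=\min\{|f-G|,1/2\}$ again. Then
$$
2Nf(x)^2\le\sum_{\gamma\in\Gamma}E(\gamma x)^2.
$$
If some $E(\gamma x)$ equals $1/2$, this follows from $2Nf^2\le1/4$. Otherwise it follows from the Cauchy–Schwarz inequality. Integration over $\mathbb B$ gives $\|f\|_2\le\|E\|_2$, and (18) completes the proof. ∎

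For Theorem 4 we use the following oracle inequality [21, Theorem 11.3].

**Lemma 1.** *Let $|y|\le M$ almost surely and $|D|\ge2$. If $f_D$ is the truncation at level $M$ of a least squares fit from a fixed finite-dimensional linear space $\mathcal H$, then*
$$
\mathbf E\|f_D-f_\rho\|_\rho^2\le CM^2\frac{\dim\mathcal H\,\log|D|}{|D|}+8\inf_{F\in\mathcal H}\|F-f_\rho\|_\rho^2,
$$
*with an absolute constant $C$.*

**Proof of Theorem 4.** Under either assumption, (1) gives $\|f_\rho-t_{f_\rho}\|_\rho\le Cn^{-s}$. Put $F=\operatorname{Re}\sum_\omega a_\omega F_\omega\in\mathcal H$, and note that $\dim\mathcal H\le Cn^d$.

If $q\ge2$, then (15) gives $|F-t_{f_\rho}|\le Cn^{-s}$ everywhere. The risk bound follows from Lemma 1 and the choice of $n$. The activity bound is (12).

Let $q=1$, and condition on the phases. By (6), (8) and the definition of $F_\omega$, we have $|F-t_{f_\rho}|\le Cn^{-s}$ outside $U$. Hence
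$$
\int_{\mathbb B\setminus U}(F-f_\rho)^2\,d\rho_X\le Cn^{-2s}. \tag{19}
$$
Consider the training inputs together with an independent test input. With probability at most $(|D|+1)\rho_X(U)$, one of them lies in $U$. On that event the squared error is at most $4M^2$.

The complementary event has probability at most $1-\rho_X(U)$. If its probability is positive, then conditionally on it the observations are i.i.d. from $\rho$ conditioned on $x\notin U$. This distribution has the same regression function, so Lemma 1 applies to it. Its normalizing factor $1/(1-\rho_X(U))$ is cancelled by the probability of the event. Using (19), we obtain
$$
\mathbf E_D\|f_D-f_\rho\|_\rho^2\le C\frac{n^d\log|D|}{|D|}+Cn^{-2s}+4M^2(|D|+1)\rho_X(U).
$$
By (14), the expectation of $\rho_X(U)$ over the phases is at most $n^{-4s-2d}\le|D|^{-2}$. The choice of $n$ gives the stated rate. Finally, $P\le2^{C_0}$, so the number of directions is at most $Cm^\kappa=O(\log^{\lceil\log_2d\rceil}|D|)$. ∎
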